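# Square-Root-Size Linearizations for Products of Functions of Discrete Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a product of $m$ real functions of discrete variables, where variable $\ell$ takes $n_\ell$ values. The linearization of Adams and Henry (2012) uses $\sum_\ell\lceil\log_2 n_\ell\rceil$ binary variables and on the order of $\sum_\ell n_\ell$ nonnegative continuous variables. For arbitrary data, we give an exact linearization with $O(\sum_\ell\sqrt{n_\ell})$ variables and constraints in total. It has $\lceil\log_2\prod_\ell n_\ell\rceil$ binary variables, the fewest possible in a mixed 0-1 model. We also prove lower bounds for all mixed-integer linear formulations when the function values are algebraically independent. For such data our size is optimal within a constant factor if the $n_\ell$ are of the same order, and within a factor $O(1+\log m)$ in general. For one function with $n$ values, whose arguments and values are jointly algebraically independent, the least number of inequalities plus integer variables is $2\sqrt{2n}+O(n^{1/4})$. The new formulations need not be locally ideal. However, for fixed $m$ and all $n_\ell=n$, their relaxations can be brought within relative error $O(n^{-1/4})$ of the convex hull of the graph without changing the order of their size.

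*Key words:* integer programming; linearization; discrete functions; formulation size; lower bounds.

## 1. Introduction

Let $x$ range over $S=\{\theta_1,\dots,\theta_n\}$, let $f$ be a real function on $S$, and write $\boldsymbol v_i$ for the vector of base-2 digits of an integer $i$. Adams and Henry (2012) model $y=f(x)$ with $\lceil\log_2 n\rceil$ binary variables $\boldsymbol u$ through

$$x=\sum_{j=1}^n\theta_j\lambda_j,\quad y=\sum_{j=1}^n f(\theta_j)\lambda_j,\quad \sum_{j=1}^n\lambda_j=1,\quad \sum_{j=1}^n\boldsymbol v_{j-1}\lambda_j=\boldsymbol u,\quad \boldsymbol\lambda\ge\boldsymbol 0. \tag{1}$$

A binary $\boldsymbol u$ is an extreme point of the cube, so it forces $\boldsymbol\lambda$ to be a unit vector. By scaling and chaining copies of (1), they obtain their main result, a linearization of

$$G\equiv\Big\{(\boldsymbol x,y): x_\ell\in S_\ell \text{ for } \ell=1,\dots,m,\ \ y=\prod_{\ell=1}^m f_\ell(x_\ell)\Big\}. \tag{2}$$

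Here $S_\ell=\{\theta_{\ell1},\dots,\theta_{\ell n_\ell}\}$ has $n_\ell\ge2$ elements. We write $f_{\ell j}=f_\ell(\theta_{\ell j})$ and

$$N=\sum_\ell n_\ell,\qquad L=\sum_\ell\lceil\log_2n_\ell\rceil,\qquad \Pi=\prod_\ell n_\ell .$$

Their system has $L$ binary variables, $2N-n_1$ nonnegative multipliers, and $O(L)$ other variables and constraints.

A *formulation* of $G$ is a finite system of linear equations and inequalities with real coefficients, with some variables restricted to be binary or integer, whose solution set projects onto $G$. Its *size* is $r+p$. Here $p$ counts the binary and integer variables, and $r$ counts the inequalities, including sign restrictions and bounds on continuous variables. Equations and continuous variables are free in our lower bounds, but our constructions economize on them too.

The formulation of Adams and Henry has size $\Theta(N)$. They ask how economically a discrete variable can be represented, and how such a representation extends to products. We give the following answers.

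1. For arbitrary data, $G$ has a formulation of size $O(\sum_\ell\sqrt{n_\ell})$ with exactly $\lceil\log_2\Pi\rceil$ binary variables (Theorem 2).
2. If the $f_{\ell j}$ are algebraically independent over $\mathbb Q$ and all $n_\ell=n$, every formulation has size at least $m\sqrt n/5$. The optimal size is then $\Theta(m\sqrt n)$, uniformly in $m$ and $n$. For unequal $n_\ell$, our bounds differ by a factor $O(1+\log m)$ (Theorem 3 and Corollary 1).
3. For a single variable with algebraically independent data, the leading constant is determined. The optimal size is $2\sqrt n+O(n^{1/4})$ for $x$ alone and $2\sqrt{2n}+O(n^{1/4})$ for the pair $(x,f(x))$ (Corollary 1).

Theorems 1 and 4 address relaxation strength.

Adams and Henry improved on two methods of Li and Lu (2009), and (1) is closely related to a formulation of Vielma and Nemhauser (2011). Later linearizations of discrete products include those of Li et al. (2016), Lu (2017), and An et al. (2018). He and Tawarmalani (2024) give ideal formulations with $L$ binary variables for hypographs of supermodular compositions of discrete functions. Huchette and Vielma (2019) treat discretized multilinear terms with a number of binary variables that exceeds the minimum by at most the number of factors. As far as we know, all earlier formulations of $G$ for general data keep a variable or a constraint for each of the $N$ values.

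Several of our tools have precedents. Storing $n$ data in a square array underlies the polynomial evaluation scheme of Paterson and Stockmeyer (1973). Its closest polyhedral use is by Hrubeš and Talebanfard (2021), who separate any subset of $\{0,1\}^d$ from its complement with $O(2^{d/2})$ inequalities in an extended space. Folding maps are used to model the square function by Yarotsky (2017) and Beach et al. (2020). We use that relation in reverse, letting a known square force the folds to be exact.

Lower bounds of order $\sqrt n$ for generic polygons are due to Fiorini et al. (2012) and Padrol (2016); see also Black et al. (2026). Our bound for $m=1$ is a mixed-integer counterpart of theirs. For products, counting parameters in this way gives only order $\sqrt{mn}$. We reach order $m\sqrt n$ by combining a sensitivity formula with a dimension count in the style of Shoup and Smolensky (1997) and Raz (2010).

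## 2. Square-Root Representations of Discrete Variables and Functions

Place the values of $f$ in an array. If multipliers select a column, then every entry of that column is a linear function of the multipliers. It remains only to select a row. We first carry this out with the binary variables of (1), and then give a version that is asymptotically smaller and admits a variable factor.

Let $d=\lceil\log_2n\rceil$ and $M=\max f-\min f$. For an integer $i$, define the affine function

$$H_i(\boldsymbol u)=\sum_{t:\,(\boldsymbol v_i)_t=0}u_t+\sum_{t:\,(\boldsymbol v_i)_t=1}(1-u_t),$$

where $\boldsymbol v_i$ is taken to have the length of $\boldsymbol u$. For binary $\boldsymbol u$, this is the Hamming distance to $\boldsymbol v_i$. The first method of Li and Lu (2009) is

$$|y-f(\theta_j)|\le MH_{j-1}(\boldsymbol u)\ \ \forall j,\qquad \sum_{t=1}^d2^{t-1}u_t\le n-1. \tag{3}$$

Throughout, a bound on an absolute value counts as two inequalities. Theorem 1 of Adams and Henry (2012) shows that the continuous relaxation of (1) implies (3). A system of square-root size has the same property.

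Set $b=2^{\lceil d/2\rceil}$ and $a=\lceil n/b\rceil$. Split $\boldsymbol u$ into its $\lceil d/2\rceil$ low-order digits $\boldsymbol u'$ and its remaining digits $\boldsymbol u''$. For $0\le i<a$ and $0\le k<b$, let $F_{ik}=f(\theta_{ib+k+1})$ if $ib+k<n$, and let $F_{ik}=f(\theta_1)$ otherwise. Consider

$$\begin{gathered}
\sum_{k=0}^{b-1}\lambda_k=1,\qquad \sum_{k=0}^{b-1}\boldsymbol v_k\lambda_k=\boldsymbol u',\qquad \boldsymbol\lambda\ge\boldsymbol0,\qquad \sum_{t=1}^d2^{t-1}u_t\le n-1,\\
\Big|y-\sum_{k=0}^{b-1}F_{ik}\lambda_k\Big|\le MH_i(\boldsymbol u'')\quad\forall\, i=0,\dots,a-1.
\end{gathered}\tag{4}$$

**Theorem 1.** *System (4) has fewer than $2\sqrt n$ multipliers and at most $3\sqrt n+3$ inequalities. Every solution with $\boldsymbol 0\le\boldsymbol u\le\boldsymbol 1$ satisfies (3). The pairs $(\boldsymbol u,y)$ arising from solutions with $\boldsymbol u$ binary are exactly $(\boldsymbol v_{j-1},f(\theta_j))$ for $j=1,\dots,n$.*

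*Proof of Theorem 1.* Since $\sqrt n\le b<2\sqrt n$, the number of inequalities is
$$b+2a+1\le b+2n/b+3\le3\sqrt n+3.$$
Since $H_k$ is affine, $H_k(\boldsymbol u')=\sum_{k'}\lambda_{k'}H_k(\boldsymbol v_{k'})\ge1-\lambda_k$. Thus, for $j-1=ib+k$,
$$|y-F_{ik}|\le MH_i(\boldsymbol u'')+M(1-\lambda_k)\le MH_i(\boldsymbol u'')+MH_k(\boldsymbol u')=MH_{j-1}(\boldsymbol u).$$
This gives (3). A feasible binary $\boldsymbol u$ equals some $\boldsymbol v_{j-1}$, and (3) then forces $y=f(\theta_j)$. Conversely, this pair satisfies (4) with $\lambda_k=1$. $\square$

**Example 1.** Let $f$ take the values $2,3,5,7,11,13,17,19$. The second line of (4) is
$$\begin{aligned}
|y-(2\lambda_0+3\lambda_1+5\lambda_2+7\lambda_3)|&\le17u_3,\\
|y-(11\lambda_0+13\lambda_1+17\lambda_2+19\lambda_3)|&\le17(1-u_3).
\end{aligned}$$
At $\boldsymbol u=(1,1,\frac12)$ the relaxation permits $y=15$, while the convex hull permits only $y=13$. So (4), unlike (1), is not locally ideal in general. Its advantage appears as $n$ grows. For $n=1024$ it has 97 inequalities, against 1,024 in (1) and 2,049 in (3).

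System (4) spends two inequalities per row. Grouping the rows reduces this asymptotically to one, and grouping the columns lets us multiply by a variable of either sign.

Let $g$ and $h$ be positive integers, and let $T=(T_{ikst})$ be a real array with $0\le i,k<g$ and $0\le s,t<h$. An entry is addressed by four *selectors* $\boldsymbol\alpha^1,\boldsymbol\alpha^2\in\mathbb R^g$ and $\boldsymbol\alpha^3,\boldsymbol\alpha^4\in\mathbb R^h$. Given a variable or constant $\kappa$ and a bound $K\geq 0$, the *column system* in variables $\gamma_{st}$ is

$$\gamma_{st}\ge-K\alpha^3_s\ \ \forall s,t,\qquad \sum_t\gamma_{st}\le K\alpha^3_s\ \ \forall s,\qquad \Big|\sum_s\gamma_{st}\Big|\le K\alpha^4_t\ \ \forall t,\qquad \sum_{s,t}\gamma_{st}=\kappa. \tag{5}$$

Let $C=2K\max|T_{ikst}|$ and abbreviate $\rho_{ik}=\sum_{s,t}T_{ikst}\gamma_{st}$. The *row system* for $T$, with variables $w_k$ and output $\xi$, is

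$$\begin{gathered}
\rho_{ik}-w_k\ge-C(1-\alpha^1_i)\ \ \forall i,k,\qquad \sum_k(\rho_{ik}-w_k)\le gC(1-\alpha^1_i)\ \ \forall i,\\
|\xi-w_k|\le C(1-\alpha^2_k)\ \ \forall k.
\end{gathered}\tag{6}$$

These systems have $h^2+3h$ and $g^2+3g$ inequalities, respectively. Row systems for several arrays can share one column system.

**Lemma 1.** *Suppose that $|\kappa|\le K$ and that the selectors are unit vectors with ones in positions $i^*,k^*,s^*,t^*$. Then (5)–(6) has a unique solution, and $\xi=\kappa T_{i^*k^*s^*t^*}$.*

*Proof of Lemma 1.* For $s\ne s^*$, the $\gamma_{st}$ are nonnegative with nonpositive sum, so they vanish. The third family in (5) then gives $\gamma_{s^*t}=0$ for $t\ne t^*$, and the equation gives $\gamma_{s^*t^*}=\kappa$. This point satisfies (5) because $|\kappa|\le K$. Hence $\rho_{ik}=\kappa T_{iks^*t^*}$ and $|\rho_{ik}|\le C/2$.

Likewise, the differences $\rho_{i^*k}-w_k$ are nonnegative with nonpositive sum, so $w_k=\rho_{i^*k}$. The last family in (6) gives $\xi=w_{k^*}$. The remaining inequalities hold because any two of the $\rho_{ik}$ differ by at most $C$. $\square$

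## 3. Square-Root Representations of Products of Discrete Functions

Lemma 1 multiplies a partial product by the next factor, provided that the selectors are unit vectors. Giving each selector its own binary variables would waste some of them through rounding. We instead control all $4m$ selectors by a single base-2 expansion.

For a positive integer $R$, let $\tau_R(z)$ be the distance from $z$ to the nearest multiple of $2R$. Call $[tR,(t+1)R]$ *cell $t$*. On this cell, $\tau_R$ has slope $(-1)^t$ and is an isometry onto $[0,R]$. Its inverse there is $z'\mapsto c_t+(-1)^tz'$, where $c_t=2R\lceil t/2\rceil$.

The *fold* with parameters $(g,R)$, input $z$, output $z'$, and selector $\boldsymbol\alpha$ is the following linear system, in which $t=0,\dots,g-1$:

$$\begin{gathered}
\sum_t\alpha_t=1,\qquad \alpha_t\ge0,\qquad \tfrac12\alpha_t\le\omega_t\le(R-\tfrac12)\alpha_t\quad\forall t,\\
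z=\sum_t\big(c_t\alpha_t+(-1)^t\omega_t\big),\qquad z'=\sum_t\omega_t,\qquad \delta=\sum_t\big(c_t^2\alpha_t+2(-1)^tc_t\omega_t\big).
\end{gathered}\tag{7}$$

It has $3g$ inequalities and no integer variables. A solution with $\alpha_t=1$ exists exactly when $tR+\frac12\le z\le(t+1)R-\frac12$, and it has $z'=\tau_R(z)$.

**Lemma 2.** *Every solution of (7) satisfies $\delta\ge z^2-(z')^2$, with equality if and only if $\boldsymbol\alpha$ is a unit vector.*

*Proof of Lemma 2.* If $\alpha_t=0$ then $\omega_t=0$, so we consider only indices with $\alpha_t>0$. Put $Y_t=\omega_t/\alpha_t$ and $X_t=c_t+(-1)^tY_t$. Then $X_t$ is interior to cell $t$ and $Y_t=\tau_R(X_t)$. Moreover,
$$z=\sum_t\alpha_tX_t,\qquad z'=\sum_t\alpha_tY_t,\qquad \delta=\sum_t\alpha_t(X_t^2-Y_t^2).$$
Consequently,
$$\delta-z^2+(z')^2=\sum_{s<t}\alpha_s\alpha_t\big[(X_t-X_s)^2-(Y_t-Y_s)^2\big].$$
For $s<t$, each of the slopes $+1$ and $-1$ of $\tau_R$ occurs on a part of $[X_s,X_t]$ of positive length. Hence $|Y_t-Y_s|<X_t-X_s$, and every bracket is positive. The sum is therefore nonnegative, and it vanishes exactly when a single $\alpha_t$ is positive. $\square$

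When folds are connected in series, the bounds of Lemma 2 telescope. One equation can then force equality in all of them.

For each $\ell$, choose positive integers $g_\ell,h_\ell$ with $g_\ell^2h_\ell^2\ge n_\ell$. Put $P_\ell=n_{\ell+1}\cdots n_m$, so that $P_0=\Pi$ and $P_m=1$. Form $4m$ folds, where fold $\nu$ has input $z_{\nu-1}$, output $z_\nu$, and variable $\delta_\nu$. Folds $4\ell-3,\dots,4\ell$ supply the four selectors of factor $\ell$, and have parameters

$$(g_\ell,\ g_\ell h_\ell^2P_\ell),\qquad(g_\ell,\ h_\ell^2P_\ell),\qquad(h_\ell,\ h_\ell P_\ell),\qquad(h_\ell,\ P_\ell). \tag{8}$$

Introduce $p=\lceil\log_2\Pi\rceil$ binary variables $u_k$ and $p$ continuous variables $\pi_k$, and impose

$$\begin{gathered}
z_0=\tfrac12+\sum_{k=1}^p2^{k-1}u_k,\qquad z_0\le\Pi,\\
0\le\pi_k\le\Pi u_k,\qquad z_0-\Pi(1-u_k)\le\pi_k\le z_0\quad\forall k,
\end{gathered}\tag{9}$$

$$\sum_{\nu=1}^{4m}\delta_\nu=\tfrac12z_0+\sum_{k=1}^p2^{k-1}\pi_k-\tfrac14. \tag{10}$$

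The second line of (9) is the linearization of $\pi_k=u_kz_0$ due to Glover (1975). Below, a *half-integer* is an element of $\mathbb Z+\frac12$, and a *label* is a quadruple of selector positions.

**Lemma 3.** *For each $\ell$, distinct labels can be assigned to $j=1,\dots,n_\ell$ so that the following holds. In every solution of the folds together with (9)–(10) and $\boldsymbol u$ binary, the selectors of each factor $\ell$ are the unit vectors given by the label of some $j_\ell$. Every tuple $(j_1,\dots,j_m)$ arises from exactly one $\boldsymbol u$.*

*Proof of Lemma 3.* For binary $\boldsymbol u$, the right side of (10) equals $z_0^2-\frac14$. The last fold has $R=1$, so $z_{4m}=\frac12$. Equation (10) therefore says that
$$\sum_\nu(\delta_\nu-z_{\nu-1}^2+z_\nu^2)=0.$$
By Lemma 2, it holds exactly when all selectors are unit vectors. In that case each fold applies its map $\tau_R$, and its selector records the cell containing its input.

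Fix $\ell$. The cells of the first fold in (8) cover $(0,P_{\ell-1})$, since $g_\ell^2h_\ell^2P_\ell\ge P_{\ell-1}$. The cells of each of the next three folds cover the range of the preceding one. All four values of $R$ are multiples of $P_\ell$. Thus an open interval between consecutive multiples of $P_\ell$ lies in one cell and is mapped isometrically onto another such interval.

It follows that all points of $I_j=((j-1)P_\ell,\,jP_\ell)$ visit the same four cells. We take these cell numbers as the label of $j$. The four folds map $I_j$ bijectively onto $(0,P_\ell)$, and they map its half-integers onto those of $(0,P_\ell)$. The label and the output determine the input, so different $j$ have different labels.

The map $z_{4\ell-4}\mapsto(j_\ell,z_{4\ell})$ is therefore a bijection from the half-integers of $(0,P_{\ell-1})$ onto the pairs consisting of an index in $\{1,\dots,n_\ell\}$ and a half-integer of $(0,P_\ell)$. Composing over $\ell$ gives a bijection from the half-integers $z_0\in(0,\Pi)$ onto the tuples $(j_1,\dots,j_m)$.

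These values of $z_0$ are exactly those allowed by (9), and each comes from one $\boldsymbol u$. Each extends to a solution with unit selectors, because a half-integer is at distance at least $\frac12$ from the ends of its cell. $\square$

We now assemble the formulation. Take
$$g_1=\lceil(n_1/2)^{1/4}\rceil,\qquad h_1=\lceil(2n_1)^{1/4}\rceil,\qquad g_\ell=h_\ell=\lceil n_\ell^{1/4}\rceil\ \text{ for }\ell\ge2.$$
Let the arrays $\Theta^\ell$ and $F^\ell$ hold $\theta_{\ell j}$ and $f_{\ell j}$ at the label of $j$. Fill their unused positions with $\theta_{\ell1}$ and $f_{\ell1}$. To the system of Lemma 3, add the following, using the selectors of factor $\ell$ in each case.

1. For every $\ell$, add a column system with $\kappa=K=1$, and attach a row system for $\Theta^\ell$ with output $x_\ell$.
2. For $\ell=1$, attach to the same column system a row system for $F^1$ with output $y_1$.
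3. For every $\ell\ge2$, add a second column system with $\kappa=y_{\ell-1}$ and $K=\prod_{i<\ell}\max_j|f_{ij}|$. Attach to it a row system for $F^\ell$ with output $y_\ell$.

Finally, identify $y$ with $y_m$.

**Theorem 2.** *For arbitrary real data, this system is a formulation of $G$ with $\lceil\log_2\Pi\rceil$ binary variables and size*
$$2\sqrt{2n_1}+4\sum_{\ell=2}^m\sqrt{n_\ell}+O\Big(\sum_{\ell=1}^mn_\ell^{1/4}\Big).$$
*It has $O(\sum_\ell\sqrt{n_\ell})$ continuous variables, $O(m)$ equations, and $O(N)$ nonzero coefficients. All implied constants are absolute. No mixed 0-1 formulation of $G$ has fewer binary variables.*

*Proof of Theorem 2.* By Lemma 3, the selectors address a tuple $(j_1,\dots,j_m)$, and every tuple occurs. For a given tuple, Lemma 1 shows that items 1 and 2 are feasible and force $x_\ell=\theta_{\ell j_\ell}$ and $y_1=f_{1j_1}$. Suppose inductively that $y_{\ell-1}=\prod_{i<\ell}f_{ij_i}$. Then $|y_{\ell-1}|\le K$ in item 3, so that system is feasible and forces $y_\ell=y_{\ell-1}f_{\ell j_\ell}$. The projection is therefore $G$.

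System (9) has $4p+1$ inequalities, and the folds of factor $\ell$ have $6g_\ell+6h_\ell$. Adding the column and row systems gives

$$r=4p+1+(2g_1^2+h_1^2+12g_1+9h_1)+\sum_{\ell=2}^m(4g_\ell^2+24g_\ell). \tag{11}$$

Since $p\le L=O(\sum_\ell n_\ell^{1/4})$, the size is as stated. Factor $\ell$ contributes $O(\sqrt{n_\ell})$ variables, $O(1)$ equations, and $O(g_\ell^2h_\ell^2)=O(n_\ell)$ nonzero coefficients. Restrictions (9)–(10) add two equations and $O(p+m)$ variables and coefficients.

In any mixed 0-1 formulation, fixing the binary variables leaves a convex set. Its projection lies in the finite set $G$, so it contains at most one point. Hence $2^p\ge|G|=\Pi$. $\square$

**Example 2.** For 100 variables with five values each, Theorem 2 uses $\lceil100\log_25\rceil=233$ binary variables, whereas $L=300$.

Two variations may be useful. First, the individual values $f_\ell(x_\ell)$ are obtained by attaching one more row system to each column system of item 1. Second, the folds have coefficients as large as order $\Pi^2$. These have polynomial encoding length but may be numerically undesirable. They can be avoided by dropping the folds and (9)–(10), and giving each selector its own binary variables as in (1). Every array position holds a valid pair $(\theta_{\ell j},f_{\ell j})$, so the result is again a formulation of size $O(\sum_\ell\sqrt{n_\ell})$. It has fewer than $\log_2\Pi+4m$ binary variables.

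## 4. Comparisons with Other Methods

We first compare the size in Theorem 2 with that of every possible formulation, and then turn to relaxation strength.

### 4.1. Arbitrary Formulations

A lower bound needs an assumption on the data, since an arithmetic progression, for example, has a formulation of logarithmic size. We use algebraic independence over $\mathbb Q$, which holds for almost all real data. Corollary 2 transfers the bounds to integer data for mixed 0-1 formulations.

A *derivation* of $\mathbb R$ is an additive map $\partial:\mathbb R\to\mathbb R$ satisfying $\partial(st)=s\,\partial t+t\,\partial s$. Every derivation vanishes on $\mathbb Q$. We use the standard fact that the values of a derivation can be prescribed arbitrarily on an algebraically independent set (Lang 2002, Chapter VIII, §5). Derivations act on vectors and matrices entrywise. They let us differentiate a formulation with respect to the data without knowing how it was constructed.

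**Lemma 4.** *Consider a feasible mixed-integer linear system with $r$ inequalities and $p$ integer variables. Suppose that a vector $\boldsymbol\xi$ of $q\ge1$ of its variables takes only finitely many feasible values. Then there are positive integers $a,b$ with $a+b=r+p+q+1$ and a matrix $A\in\mathbb R^{a\times b}$ with the following property. For each feasible value of $\boldsymbol\xi$, there are $\boldsymbol\beta\in\mathbb R^b$ and $\boldsymbol\eta_1,\dots,\boldsymbol\eta_q\in\mathbb R^a$ such that every derivation satisfies*

$$\partial\xi_i=\boldsymbol\eta_i^T(\partial A)\boldsymbol\beta\qquad\forall\, i=1,\dots,q. \tag{12}$$

*Proof of Lemma 4.* To each real solution of the equations, associate the vector $(\boldsymbol s,\boldsymbol u,\boldsymbol\xi)$, where $\boldsymbol s$ lists the slacks of the inequalities and $\boldsymbol u$ lists the variables that are required to be integer. These vectors form an affine space $\mathcal L$. A point of $\mathcal L$ comes from a feasible solution exactly when $\boldsymbol s\ge\boldsymbol0$ and $\boldsymbol u$ meets its binary or integer restrictions.

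Let $W\subseteq\mathbb R^{r+p+q+1}$ be the linear span of $\mathcal L\times\{1\}$. Let $b\geq 1$ be its dimension and $a$ its codimension. After a permutation of coordinates, there is an $a\times b$ matrix $A$ with
$$W=\{(\boldsymbol\beta,A\boldsymbol\beta):\boldsymbol\beta\in\mathbb R^b\},\qquad W^\perp=\{(-A^T\boldsymbol\eta,\boldsymbol\eta):\boldsymbol\eta\in\mathbb R^a\}.$$

Take a feasible point $\boldsymbol\zeta=(\boldsymbol s,\boldsymbol u,\boldsymbol\xi,1)$ having the given value of $\boldsymbol\xi$. Call a coordinate *rigid* if it is a slack that vanishes at $\boldsymbol\zeta$, a coordinate of $\boldsymbol u$, or the final 1. Suppose $\boldsymbol\Delta\in W$ vanishes on the rigid coordinates. Then $\boldsymbol\zeta+\epsilon\boldsymbol\Delta$ is feasible for all sufficiently small $|\epsilon|$. Since $\boldsymbol\xi$ takes finitely many values, $\boldsymbol\Delta$ vanishes on the coordinates of $\boldsymbol\xi$.

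Therefore, as a linear function on $W$, each coordinate $\xi_i$ is a linear combination of the rigid coordinates. Equivalently, some $\boldsymbol\psi_i\in W^\perp$ has entry 1 at $\xi_i$ and has all its other nonzero entries at rigid coordinates. In particular, $a\ge1$.

The rigid coordinates of $\boldsymbol\zeta$ are integers, so $\partial$ annihilates them. Hence $\partial\xi_i=\boldsymbol\psi_i^T\partial\boldsymbol\zeta$. Writing $\boldsymbol\zeta=(\boldsymbol\beta,A\boldsymbol\beta)$ and $\boldsymbol\psi_i=(-A^T\boldsymbol\eta_i,\boldsymbol\eta_i)$, we get
$$\partial\xi_i=-\boldsymbol\eta_i^TA\,\partial\boldsymbol\beta+\boldsymbol\eta_i^T\big((\partial A)\boldsymbol\beta+A\,\partial\boldsymbol\beta\big)=\boldsymbol\eta_i^T(\partial A)\boldsymbol\beta.\qquad\square$$

The same matrix $A$ serves all feasible points. This allows us to multiply together the bilinear forms (12) that belong to different factors. For $k=1,\dots,m$, put
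$$\mu_k=(k!)^{1/k}(n_1\cdots n_k)^{1/(2k)}.$$

**Theorem 3.** *Let a formulation of $G$ have $r$ inequalities and $p$ binary or general integer variables, and let $1\le k\le m$.*

*(a) If the $N$ numbers $f_{\ell j}$ are algebraically independent, then $p\ge\log_2\Pi$ and*
$$r+p\ge2\mu_k-k-1.$$

*(b) If the $2N$ numbers $\theta_{\ell j},f_{\ell j}$ are algebraically independent, then also*
$$r+p\ge2\sqrt2\,\mu_k-2k-1.$$

*Proof of Theorem 3.* The bound on $p$ is the midpoint argument of Lubin et al. (2022). The $\Pi$ values of $y$ are distinct monomials in the $f_{\ell j}$, so none is the average of two others. If $2^p<\Pi$, two feasible solutions with different $y$ have integer parts that are congruent modulo 2. Their midpoint is then feasible, a contradiction.

For the size bounds, consider the real polynomials in $(\boldsymbol\eta,\boldsymbol\beta)\in\mathbb R^a\times\mathbb R^b$ that are homogeneous of degree $k$ in each of $\boldsymbol\eta$ and $\boldsymbol\beta$. By the arithmetic-geometric mean inequality, this space has dimension
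$$\binom{a+k-1}{k}\binom{b+k-1}{k}\le\frac1{(k!)^2}\Big(\frac{a+b+k-1}2\Big)^{2k}.$$
If it contains $E$ linearly independent polynomials, then

$$a+b+k-1\ge2(k!)^{1/k}E^{1/(2k)}. \tag{13}$$

For $\boldsymbol j=(j_1,\dots,j_k)$, consider the point of $G$ with $x_\ell=\theta_{\ell j_\ell}$ for $\ell\le k$ and $x_\ell=\theta_{\ell1}$ for $\ell>k$. Denote its last coordinate by $y_{\boldsymbol j}$, which is nonzero. We write $[\,\cdot\,]$ for the 0-1 indicator of a statement.

*(a)* Apply Lemma 4 with $\xi=y$, so that $a+b=r+p+2$. For $\ell\le k$ and $1\le i\le n_\ell$, let $\partial_{\ell i}$ be a derivation that sends $f_{\ell i}$ to itself and the other $N-1$ function values to zero. Then $\partial_{\ell i}y_{\boldsymbol j}=[i=j_\ell]\,y_{\boldsymbol j}$. Define the bilinear forms
$$B_{\ell i}(\boldsymbol\eta,\boldsymbol\beta)=\boldsymbol\eta^T(\partial_{\ell i}A)\boldsymbol\beta.$$

Take the vectors that Lemma 4 supplies for $y_{\boldsymbol j}$, and divide $\boldsymbol\eta$ by $y_{\boldsymbol j}$. At the resulting point, (12) gives $B_{\ell i}=[i=j_\ell]$ for all $\ell$ and $i$. Hence the polynomial $\prod_{\ell=1}^kB_{\ell i_\ell}$ takes the value $[\boldsymbol i=\boldsymbol j]$ there. These $n_1\cdots n_k$ polynomials are therefore linearly independent, and (13) gives $r+p+k+1\ge2\mu_k$.

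*(b)* Apply Lemma 4 with $\boldsymbol\xi=(x_1,\dots,x_k,y)$, so that $a+b=r+p+k+2$. Choose $\partial_{\ell i}$ as before, now also sending every $\theta$ to zero. Let $\partial'_{\ell i}$ send $\theta_{\ell i}$ to 1 and the other $2N-1$ data to zero. Let $B_{\ell i}$ and $B'_{\ell i}$ be the corresponding bilinear forms.

For each $\boldsymbol j$ and each $J\subseteq\{1,\dots,k\}$, take the vectors supplied by Lemma 4 and evaluate the forms at
$$\Big(\boldsymbol\eta_{k+1}/y_{\boldsymbol j}+\sum_{\ell\in J}\boldsymbol\eta_\ell,\ \ \boldsymbol\beta\Big).$$
At this point, $B_{\ell i}=[i=j_\ell]$ and $B'_{\ell i}=[i=j_\ell][\ell\in J]$. For $I\subseteq\{1,\dots,k\}$, the polynomial
$$\prod_{\ell\in I}B'_{\ell i_\ell}\prod_{\ell\le k,\ \ell\notin I}B_{\ell i_\ell}$$
thus takes the value $[\boldsymbol i=\boldsymbol j][I\subseteq J]$. When subsets are ordered by cardinality, the matrix of these values is triangular with unit diagonal. So (13) applies with $E=2^kn_1\cdots n_k$ and gives $r+p+2k+1\ge2\sqrt2\,\mu_k$. $\square$

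**Corollary 1.** *(i) Suppose the $f_{\ell j}$ are algebraically independent and $n_1\ge\dots\ge n_m$. Every formulation of $G$ has size at least*
$$\frac15\max_k k\sqrt{n_k}\ \ge\ \frac{\sum_\ell\sqrt{n_\ell}}{5(1+\ln m)}.$$
*In particular, the optimal size is $\Theta(\sum_\ell\sqrt{n_\ell})$ when $n_1/n_m$ is bounded or $m$ is bounded.*

*(ii) If $m=1$ and the $2n$ data are algebraically independent, the optimal size is $2\sqrt{2n}+O(n^{1/4})$.*

*(iii) If the $n$ elements of $S$ are algebraically independent, the optimal size of a formulation of $x\in S$ is $2\sqrt n+O(n^{1/4})$.*

*Proof of Corollary 1.* For (i), we have $\mu_k\ge(k/e)\sqrt{n_k}$ and $p\ge\log_2\Pi\ge m$. Theorem 3(a) gives
$$3(r+p)\ge r+p+k+1\ge(2/e)\,k\sqrt{n_k},$$
and $2/(3e)>1/5$. The second inequality in (i) follows from $\sum_{k\le m}1/k\le1+\ln m$. Theorem 2 supplies the upper bound.

For (ii), Theorem 3(b) gives the lower bound $2\sqrt{2n}-3$, and Theorem 2 gives the upper bound.

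For (iii), append the equation $y=x$ and apply Theorem 3(a) to obtain the lower bound $2\sqrt n-2$. For the upper bound, take $m=1$ and $g_1=h_1=\lceil n^{1/4}\rceil$ in Lemma 3, and add one column system and one row system. $\square$

**Corollary 2.** *Fix $n_1,\dots,n_m$. There is a nonzero polynomial $Q$ in the $2N$ data such that, whenever $Q\ne0$, every mixed 0-1 formulation of $G$ satisfies all the bounds of Theorem 3. In particular, this holds for a proportion of the integer data in $\{1,\dots,U\}^{2N}$ that tends to 1 as $U\to\infty$.*

*Proof of Corollary 2.* Theorem 2 gives $p\ge\log_2\Pi$ for all data. Only finitely many pairs $(r,p)$ violate one of the other bounds. A mixed 0-1 formulation with given $(r,p)$ exists exactly when there is an affine subspace of $\mathbb R^{r+p+m+1}$ whose points $(\boldsymbol s,\boldsymbol u,\boldsymbol x,y)$ with $\boldsymbol s\ge\boldsymbol0$ and $\boldsymbol u$ binary project onto $G$. This is a first-order condition over the reals.

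By the Tarski–Seidenberg theorem, the data admitting a violating formulation form a semialgebraic set. By Theorem 3, this set misses the dense set of algebraically independent data, so its interior is empty. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial $Q$ (Bochnak et al. 1998, Chapter 2). Such a polynomial vanishes on at most a proportion $(\deg Q)/U$ of the grid. $\square$

### 4.2. Relaxation Strength

Example 1 shows that a smaller system can have a weaker relaxation. In the space of $(\boldsymbol x,y)$, the loss can be controlled at a cost that does not depend on the $n_\ell$. The device is standard: round the states of a dynamic program (Ibarra and Kim 1975) and express its paths as a network flow (Martin et al. 1990). Let $Y=\max\{|y|:(\boldsymbol x,y)\in G\}$.

**Theorem 4.** *For every positive integer $D$, any formulation of $G$ can be strengthened with $O(mD^2)$ continuous variables and constraints so that the following holds. For every $(\boldsymbol x,y)$ feasible to the continuous relaxation, some $(\boldsymbol x,\hat y)\in\operatorname{conv}G$ has $|y-\hat y|\le mY/D$.*

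*Proof of Theorem 4.* If $Y=0$, add the equation $y=0$. Otherwise, rescale so that $\max_j|f_{\ell j}|=1$ for all $\ell$, and hence $Y=1$.

Form a network with nodes $(\ell,\sigma)$, where $0\le\ell\le m$ and $\sigma$ is a multiple of $1/D$ in $[-1,1]$. For each node $(\ell-1,\sigma)$ and each $j$, draw an arc of weight $\theta_{\ell j}$ to $(\ell,\sigma')$, where $\sigma'$ is a grid point nearest to $\sigma f_{\ell j}$. Among parallel arcs, retain only those of least and greatest weight. At most $2m(2D+1)^2$ arcs remain.

Add variables describing a unit flow from $(0,1)$ to layer $m$. Require $x_\ell$ to equal the mean weight of the arcs entering layer $\ell$, and require $y$ to lie within $m/(2D)$ of the mean terminal value of $\sigma$. Both means are taken with respect to the flow.

Along any path from $(0,1)$, each step increases the rounding error by at most $1/(2D)$. The terminal $\sigma$ is therefore within $m/(2D)$ of the true product. Each point of $G$ defines a path in the original network. A deleted arc on that path can be replaced by a convex combination of retained parallel arcs with the same mean weight. Thus no point of $G$ is cut off.

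Conversely, a feasible flow is a convex combination of paths, each of which corresponds to a point of $G$. The same combination of these points is some $(\boldsymbol x,\hat y)\in\operatorname{conv}G$. Both $y$ and $\hat y$ lie within $m/(2D)$ of the mean terminal $\sigma$. $\square$

When all $n_\ell=n$, taking $D=\lceil n^{1/4}\rceil$ keeps the size of Theorem 2 at $O(m\sqrt n)$, adds no binary variables, and bounds the error by $mYn^{-1/4}$. The next example shows that the corresponding error of the Adams–Henry system need not tend to zero.

**Example 3.** Let $m=2$, let both functions be the identity, and let $n\ge4$ be a power of 2. Let $S_1\subset[0,1]$ contain 0 and 1. Let the first $3n/4$ elements of $S_2$ lie in $[0,\frac19]$ and the others in $[\frac89,1]$. The Adams–Henry system consists of a copy of (1) for each variable, together with
$$\begin{gathered}
y=\sum_j\theta_{2j}\gamma_j,\qquad \sum_j\gamma_j=x_1,\qquad \sum_j\boldsymbol v_{j-1}\gamma_j=\boldsymbol w,\qquad\boldsymbol\gamma\ge\boldsymbol0,\\
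\boldsymbol0\le\boldsymbol w\le\boldsymbol u_2,\qquad (x_1-1)\boldsymbol1+\boldsymbol u_2\le\boldsymbol w\le x_1\boldsymbol1.
\end{gathered}$$
Take $x_1=\frac12$. Set $\lambda_{2j}=\frac12$ for $j-1\in\{n/4,n/2\}$ and $\gamma_j=\frac12$ for $j-1=3n/4$, with all other entries zero. Then $\boldsymbol u_2=\boldsymbol w=(0,\dots,0,\frac12,\frac12)$, and the relaxation is satisfied with $x_2\le\frac19$ and $y\ge\frac49$. Since $y\le x_2$ on $\operatorname{conv}G$, the error is at least $\frac13\ge Y/3$ for every such $n$.

## 5. Conclusions

Any product of functions of separate discrete variables can be linearized with $O(\sum_\ell\sqrt{n_\ell})$ variables and constraints and the minimum number of binary variables. For algebraically independent function values and domains of comparable size, no mixed-integer linear formulation improves on this order.

Table 1 compares the counts. The entries for the earlier methods are computed from their descriptions in Adams and Henry (2012), with nonnegativity restrictions included. Most inequalities of the Adams–Henry system are of that simple kind. It therefore has fewer general constraints than ours, while for large domains ours has far fewer variables and far fewer inequalities in total.

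**Table 1.** Binary variables and inequalities. The last two columns give inequality counts for $m=3$ and $n_\ell=n$.

| Method | Binary variables | Inequalities | $n=256$ | $n=4096$ |
|---|---|---|---|---|
| Li and Lu 1 | $L$ | $6N-2n_1+m$ | 4,099 | 65,539 |
| Li and Lu 2 | $L$ | $3N-2n_1+4L$ | 1,888 | 28,816 |
| Adams and Henry | $L$ | $2N-n_1+4L-4\lceil\log_2n_1\rceil$ | 1,344 | 20,576 |
| Theorem 2 | $\lceil\log_2\Pi\rceil$ | see (11) | 567 | 1,413 |

Three matters remain open. We do not determine the leading constant for $m\ge2$. For widely differing $n_\ell$, a factor of order $\log m$ can separate our upper and lower bounds. Finally, we report no computations, and the effect of the smaller size on solution times has yet to be measured.
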